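\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bV}{{\mathbf{V}}}
\newcommand{\bM}{{\mathbf{M}}}
\newcommand{\bK}{{\mathbf{K}}}
\newcommand{\bD}{{\mathbf{D}}}
\newcommand{\bN}{{\mathbf{N}}}
\newcommand{\bP}{{\mathbf{P}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kopt}{\kappa_{\mathrm{opt}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{A Sharp Worst-Case Bound for Componentwise Preconditioning of Time-Periodic Stokes Control}
\author{Claude}
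\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonsingular Hermitian saddle point matrices with zero $(2,2)$ block, whose leading block splits into two diagonal blocks, the infimum of the condition number over all positive definite preconditioners with three matching diagonal blocks is determined exactly. The formula is applied to distributed control of the time-periodic Stokes equations in two and three dimensions. We admit every Hermitian positive definite preconditioner that does not couple the Cartesian velocity components with each other or with the pressure. The best domain-independent bound for the condition number in this class is $2+\sqrt3\approx3.73$. An explicit preconditioner satisfies it. Every smaller bound fails on a suitable polygonal or polyhedral domain with a hole, for all sufficiently fine meshes of any stable conforming discretization. Changing two scalars in the preconditioner of Krendl, Simoncini and Zulehner lowers their bound from $5.35$ to $\sqrt2+\sqrt6\approx3.86$, within $3.6\%$ of the optimum.

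\smallskip
\noindent{\bf Keywords:} Saddle point problems, optimal block scaling, lower bounds, optimal control, time-periodic Stokes equations

\smallskip
\noindent{\bf Mathematics Subject Classification:} 65F08, 65F35, 65N22, 76D55
\end{abstract}

\section{Introduction}

The subject of this paper is the preconditioning of nonsingular Hermitian matrices
\begin{equation}\label{M}
 \cM=\begin{bmatrix}A&B^*\\B&0\end{bmatrix}.
\end{equation}
For a Hermitian positive definite matrix $\cP$ we write
\[
 \kappa(\cP^{-1}\cM)=\frac{\max|\mu|}{\min|\mu|},
\]
where $\mu$ runs through the eigenvalues of $\cP^{-1}\cM$. This is the norm of $\cM$ divided by its Babu\v{s}ka inf-sup constant, both taken in the inner product defined by $\cP$. It also determines the standard convergence estimate for the minimal residual method (MINRES).

Our main example is the optimality system for distributed control of the time-periodic Stokes equations on a domain $\Omega\subset\RR^d$, $d\in\{2,3\}$, with cost parameter $\nu>0$ and frequency $\omega\in\RR$. In the formulation of Krendl, Simoncini and Zulehner \cite{KSZ},
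\begin{equation}\label{AB}
 A=\begin{bmatrix}\bM&\sqrt\nu\,(\bK-i\omega\bM)\\ \sqrt\nu\,(\bK+i\omega\bM)&-\bM\end{bmatrix},
 \qquad
 B=-\sqrt\nu\begin{bmatrix}0&\bD\\ \bD&0\end{bmatrix}.
\end{equation}
The mass matrix $\bM$ and the stiffness matrix $\bK$ are block diagonal, each with $d$ copies of a real symmetric positive definite matrix. The discrete divergence $\bD$ is real and has full row rank. The unknowns are the velocity $\bu$ and the pressure $p$, together with their scaled adjoints $\mathbf{w}$ and $r$.

For $\omega\ge0$ the preconditioner proposed in \cite{KSZ} is
\begin{equation}\label{PKSZ}
 \cP=\diag(\bP,\bP,\nu S,\nu S),\qquad \bP=\bM+\sqrt\nu\,(\bK+\omega\bM),\qquad S=\bD\bP^{-1}\bD^T .
\end{equation}
It extends the one found in \cite{Z} for $\omega=0$, see also \cite{Pearson}. It is shown in \cite{KSZ} that $|\mu|$ lies between the smallest positive root of $\mu^3-2\mu+1/\sqrt3$ and $(1+\sqrt5)/2$. That root is $0.3025\ldots$ (printed there as $0.306$), so $\kappa\le5.35$ for all domains, meshes and parameters. A variant with the inclusion $1/\sqrt{12}\le|\mu|\le(1+\sqrt5)/2$ underlies the parallel-in-time solver of \cite{HP}. The values of $\kappa$ computed in \cite{KSZ} on the unit square are all below $2.9$.

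We ask how far the bound $5.35$ can be lowered if not only the analysis but also the blocks of $\cP$ may be changed. We call a Hermitian positive definite matrix $\cP$ \emph{componentwise} if it is block diagonal with respect to the $d+1$ groups of unknowns
\[
 (u_1,w_1),\ \dots,\ (u_d,w_d),\ (p,r).
\]
The blocks are otherwise arbitrary. They may be dense, couple state and adjoint, and depend on the domain, the mesh, $\nu$ and $\omega$ in any way. The class contains (\ref{PKSZ}), its realizations by symmetric scalar multigrid cycles, and all versions with fractional powers of the discrete Laplacian or with other positive definite pressure blocks. Put
\[
 \kopt=\inf\{\kappa(\cP^{-1}\cM):\ \cP\text{ componentwise}\}.
\]
We will prove that, for $d\in\{2,3\}$ and for each fixed $\nu$ and $\omega$,
\begin{equation}\label{main}
 \sup\kopt=2+\sqrt3 ,
\end{equation}
where the supremum is over domains and discretizations. The lower bound comes from the differential equation and not from a bad mesh. For $d=2$ it is approached on rectangles with a rectangular hole, for all sufficiently fine meshes of any stable conforming discretization. We will also see that a preconditioner of the same cost as (\ref{PKSZ}) has $\kappa\le\sqrt2+\sqrt6$.

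We are not aware of an earlier lower bound for this class. For positive definite $A$, the spectrum obtained with exact block diagonal preconditioning is classical \cite{MGW}, and halving the Schur complement is the best relative scaling \cite{PKV}. Optimal block scalings are known for positive definite matrices with two blocks \cite{ELS}. For general matrices, optimal scaling has been studied as an optimization problem, see, e.g., \cite{Shapiro}, \cite{BM}. Our lower bound uses unitary matrices that commute with all admissible scalings, a device familiar from the structured singular value \cite{Doyle}. For the pattern considered here it leads to a closed formula. Preconditioners that couple the velocity components, such as augmented Lagrangian preconditioners \cite{BO} or those based on inner Stokes solves \cite{AFN}, are not subject to (\ref{main}).

Sect.~\ref{algebra} derives the formula, which involves the eigenvalues of a pencil on $\ker B$. In Sect.~\ref{fields} we study the corresponding eigenvalue problem for divergence free fields and construct domains with an eigenvalue close to $i$. Sect.~\ref{application} combines these results to prove (\ref{main}). After some concluding remarks, an appendix supplies a stability estimate for long channels.

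\section{The Hermitian case with three blocks}\label{algebra}

In this section
\begin{equation}\label{M3}
 \cM=\begin{bmatrix}A_1&0&B_1^*\\0&A_2&B_2^*\\B_1&B_2&0\end{bmatrix}
\end{equation}
is any nonsingular Hermitian matrix. No definiteness is assumed. Let $\Sigma$ be the set of all $z\in\CC\setminus\{0\}$ for which $\cM$ becomes singular when $A_1$ is replaced by $-zA_1$. Since $-1\notin\Sigma$, this set is finite. The matrix $B=[B_1\ B_2]$ has full row rank. So a number $z\ne0$ lies in $\Sigma$ if and only if some nonzero $(u_1,u_2)\in\ker B$ satisfies
\begin{equation}\label{pencil}
 \langle A_2u_2,v_2\rangle=z\,\langle A_1u_1,v_1\rangle\quad\text{for all }(v_1,v_2)\in\ker B .
\end{equation}
We split $\cM=\cE+\cF$ with
\[
 \cE=\begin{bmatrix}0&0&B_1^*\\0&A_2&0\\B_1&0&0\end{bmatrix},\qquad
 \cF=\begin{bmatrix}A_1&0&0\\0&0&B_2^*\\0&B_2&0\end{bmatrix}.
\]
Multiplying $\cE-\zeta\cF$ on both sides by $\diag(\zeta I,-I,\zeta^{-1}I)$ gives (\ref{M3}) with $-\zeta^3A_1$ in place of $A_1$. Hence, for $\zeta\ne0$,
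\begin{equation}\label{cube}
 \cE-\zeta\cF\text{ is singular}\iff\zeta^3\in\Sigma .
\end{equation}

Let $X_1,X_2,X_3$ be the coordinate subspaces of the three blocks, and let $Y_j=X_{4-j}$. With indices taken modulo $3$,
\begin{equation}\label{graded}
 \cE X_j\subset Y_j,\qquad \cF X_j\subset Y_{j-1}.
\end{equation}
We need the following version of the periodic Schur form, cf.~\cite{BGV}. A vector is called homogeneous if it lies in one summand of the given direct sum.

\begin{lemma}\label{schur}
Let $\cE,\cF$ be linear maps between finite dimensional complex spaces $X=X_1\oplus X_2\oplus X_3$ and $Y=Y_1\oplus Y_2\oplus Y_3$. Assume that (\ref{graded}) holds and that $\cE+\cF$ is bijective. Then there are bases of homogeneous vectors in which $\cE+\cF$ is block upper triangular, and each diagonal block is $[1]$ or $\zeta I_3+C$. Here $C$ is a cyclic permutation matrix of order $3$, $\zeta\ne0$, and $\cE-\zeta\cF$ is singular.
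\end{lemma}

\begin{proof}
We use induction on $\dim X$. If $\cE$ or $\cF$ has a null vector, then by (\ref{graded}) it has a homogeneous one, say $x$. The vector $y=(\cE+\cF)x$ is nonzero and homogeneous, and the pair $x,y$ gives a block $[1]$.

Otherwise both maps are bijective, and $\cE x=\zeta\cF x$ for some $\zeta\ne0$ and some $x=x_1+x_2+x_3\ne0$ with $x_j\in X_j$. Then $\cE x_j=\zeta\cF x_{j+1}$, so all three $x_j$ are nonzero. With $y_j=\cF x_{j+1}\in Y_j$ we obtain $(\cE+\cF)x_j=\zeta y_j+y_{j-1}$, which gives a block $\zeta I_3+C$.

In both cases $\cE$ and $\cF$ map the span of the chosen vectors in $X$ into the span of those in $Y$, and the two spans have equal dimension. The induced maps between the quotient spaces satisfy the hypotheses again. If a map induced by $\cE-\zeta'\cF$ is singular, so is $\cE-\zeta'\cF$. Homogeneous lifts of the bases of the quotients complete the construction.
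\end{proof}

For $z\ne-1$ define
\begin{equation}\label{g}
 g(z)=\frac{\max\{|1+\zeta|:\zeta^3=z\}}{\min\{|1+\zeta|:\zeta^3=z\}} .
\end{equation}
This function is continuous, and
\[
 g(\bar z)=g(z),\qquad g(1)=2,\qquad g(i)=\frac{\cos(\pi/12)}{\cos(5\pi/12)}=2+\sqrt3 .
\]

\begin{theorem}\label{formula}
Let $\cM$ be a nonsingular Hermitian matrix of the form (\ref{M3}). Then
\[
 \inf_{\cP}\ \kappa(\cP^{-1}\cM)=\max_{z\in\Sigma}\ g(z),
\]
where $\cP=\diag(P_1,P_2,R)$ runs through all Hermitian positive definite matrices with the block sizes of (\ref{M3}). The maximum is read as $1$ if $\Sigma$ is empty.
\end{theorem}

\begin{proof}
Denote the right-hand side by $g_*$. Let $\xi=e^{2\pi i/3}$ and $U=\diag(\xi^2I,I,\xi I)$. Then $U\cE U=\cE$ and $U\cF U=\xi\cF$. Let $z\in\Sigma$ and let $\zeta$ be any cube root of $z$. By (\ref{cube}) there is $x\ne0$ with $\cE x=\zeta\cF x$. For $k=0,1,2$ we have $U^k\cM U^kx=(\xi^k+\zeta)\cF x$, and therefore
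\[
 \cM^{-1}U^k\cM U^kx=\frac{\xi^k+\zeta}{1+\zeta}\,x .
\]
The unitary matrix $U$ commutes with $\cP^{1/2}$. So the matrix on the left is similar to $\widehat\cM^{-1}U^k\widehat\cM U^k$, where $\widehat\cM=\cP^{-1/2}\cM\cP^{-1/2}$. The spectral norm of this product is at most $\kappa(\cP^{-1}\cM)$. Consequently
\[
 \kappa(\cP^{-1}\cM)\ge\frac{|1+\xi^{-k}\zeta|}{|1+\zeta|}.
\]
Maximizing over $k$, $\zeta$ and $z$ gives $\kappa(\cP^{-1}\cM)\ge g_*$.

For the converse take the bases of Lemma~\ref{schur}. A block $\zeta I_3+C$ is normal with singular values $|\zeta+\xi^k|$. Its condition number is therefore $g(\zeta^3)\le g_*$. Rescale the basis of $Y$ so that every diagonal block has smallest singular value $1$. Then multiply the $j$-th group of vectors in both bases by $t^j$. As $t\to0$, the blocks above the diagonal tend to zero. Sorting the basis vectors by subspace, we obtain for each $0<\varepsilon<1$ nonsingular block diagonal matrices $L_1,L_2$ such that the singular values of $L_1^{-1}\cM L_2^{-*}$ lie in $[c_0,c_1]=[1-\varepsilon,g_*+\varepsilon]$.

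It remains to symmetrize this scaling. With $\cP_j=L_jL_j^*$ and $\cM^*=\cM$, the bounds on the singular values read
\[
 \begin{bmatrix}\cP_1&\pm c_1^{-1}\cM\\ \pm c_1^{-1}\cM&\cP_2\end{bmatrix}\ge0,\qquad
 \begin{bmatrix}\cP_1^{-1}&\pm c_0\cM^{-1}\\ \pm c_0\cM^{-1}&\cP_2^{-1}\end{bmatrix}\ge0 .
\]
The geometric mean $\cP=\cP_1^{1/2}(\cP_1^{-1/2}\cP_2\cP_1^{-1/2})^{1/2}\cP_1^{1/2}$ is block diagonal. It is the largest Hermitian matrix $H$ with $\left[\begin{smallmatrix}\cP_1&H\\H&\cP_2\end{smallmatrix}\right]\ge0$, and $\cP^{-1}$ is the geometric mean of $\cP_1^{-1}$ and $\cP_2^{-1}$, see \cite[Sect.~4.1]{Bhatia}. Thus $\pm\cM\le c_1\cP$ and $\pm\cM^{-1}\le c_0^{-1}\cP^{-1}$, which gives $\kappa(\cP^{-1}\cM)\le c_1/c_0$.
\end{proof}

\begin{remark}
The separation of the first two blocks is essential. Suppose they may be coupled. Let $A_{00}$ be the compression of $A=\diag(A_1,A_2)$ to $\ker B$. Choose $\cP$ equal to $|A_{00}|$ on $\ker B$, to $tI$ on $(\ker B)^\perp$, and to $t^{-1}BB^*$ on the last block. Then $\cP^{-1/2}\cM\cP^{-1/2}$ tends to a unitary matrix as $t\to\infty$, so the infimum is $1$.
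\end{remark}

\section{On an eigenvalue problem for divergence free fields}\label{fields}

Let $\Omega\subset\RR^d$ be a bounded connected Lipschitz domain and let $\tau>0$. Function spaces are complex, $\|\cdot\|_k$ is the $H^k$ norm, and $\bV_0(\Omega)=\{\bu\in H^1_0(\Omega)^d:\nabla\cdot\bu=0\}$. We use the symmetric bilinear forms, without complex conjugation,
\begin{equation}\label{T}
 n(u,v)=\int\nabla u\cdot\nabla v+i\tau\,uv,\qquad
 T_z(\bu,\bv)=n(u_d,v_d)-z\sum_{j<d}n(u_j,v_j).
\end{equation}
A form on a Hilbert space is identified with the operator into the dual space that it defines. Let $\Sigma(\Omega)$ be the set of $z\in\CC\setminus[0,\infty)$ for which $T_z$ has a nontrivial kernel as a form on $\bV_0(\Omega)$.

Two standard facts will be used. Both concern bounded symmetric forms $F_z$ that depend affinely on $z$.
\begin{itemize}
\item[(F)] Suppose that for each $z$ in a connected open set there are a constant $C$ and a compact operator $J$ with $\|x\|\le C(\|F_zx\|+\|Jx\|)$. Then $F_z$ has closed range and a finite dimensional kernel, so by symmetry it is Fredholm of index $0$. If it is invertible at one point of the set, then the points where it is not invertible do not accumulate in the set (analytic Fredholm theorem, \cite[Sect.~XI.8]{GGK}).
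\item[(P)] Suppose that $\|F_z^{-1}\|\le C$ on the boundary of a closed disc $\Delta$, and that $\|F_{z_*}x\|<\|x\|/C$ for some $x$ and some $z_*\in\Delta$. Then $F_z$ fails to be invertible somewhere in $\Delta$, by the maximum principle for $F_z^{-1}$. In particular, an isolated eigenvalue moves only slightly under perturbations of small norm.
\end{itemize}
For $z\notin[0,\infty)$ and $t_1,t_2\ge0$ we have $|t_2-zt_1|\ge c\,(t_1+t_2)$ with $c=c(z)>0$. Applying this to the gradient terms gives
\begin{equation}\label{garding}
 \|\bu\|_1^2\le C\big(|T_z(\bu,\bar\bu)|+\|\bu\|_0^2\big)\quad\text{for all }\bu\in H^1_0(\Omega)^d,
\end{equation}
locally uniformly in $z$. Since $T_{-1}$ is coercive, (F) shows that the points of $\Sigma(\Omega)$ are isolated and that $T_z$ is invertible on $\bV_0(\Omega)$ for all other $z\notin[0,\infty)$.

\subsection{Discretization}

By a \emph{stable conforming discretization} we mean a family of finite dimensional spaces $V_h\subset H^1_0(\Omega)$ and $Q_h\subset L^2_0(\Omega)$ with real bases and the following two properties. The best approximation error of every fixed function in $H^1_0(\Omega)$, respectively $L^2_0(\Omega)$, tends to zero as $h\to0$. The pair $V_h^d$, $Q_h$ satisfies the inf-sup condition for the divergence uniformly in $h$. The Taylor-Hood pair on shape regular meshes in which every simplex has an interior vertex is an example, see \cite{BBF}.

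Let $\bV_{0,h}\subset V_h^d$ be the space of discretely divergence free fields. Let $\Sigma_h$ be the set of $z\ne0$ for which $T_z$ is singular on $\bV_{0,h}$. The next lemma is an instance of the theory of regular approximation, see \cite{Karma}. We include the short proof.

\begin{lemma}\label{discrete}
For every stable conforming discretization and every $z_*\in\Sigma(\Omega)$, the distance from $z_*$ to $\Sigma_h$ tends to zero as $h\to0$.
\end{lemma}

\begin{proof}
Let $\Delta\subset\CC\setminus[0,\infty)$ be an arbitrarily small closed disc centered at $z_*$ whose boundary avoids $\Sigma(\Omega)$. By the inf-sup condition, each element of $\bV_0(\Omega)$ is an $H^1$ limit of elements of $\bV_{0,h}$.

We claim that the inverses of $T_z$ on $\bV_{0,h}$ exist and are uniformly bounded for $z\in\partial\Delta$ and small $h$. If not, there are, along a sequence $h\to0$, points $z_h\to z\in\partial\Delta$ and fields $\bu_h\in\bV_{0,h}$ with $\|\bu_h\|_1=1$ such that $T_{z_h}(\bu_h,\cdot)$ tends to zero in the dual norm of $\bV_{0,h}$. We may assume that $\bu_h$ converges weakly to some $\bu$. The approximation property of $Q_h$ gives $\bu\in\bV_0(\Omega)$. Passing to the limit in the form gives $T_z(\bu,\bv)=0$ for all $\bv\in\bV_0(\Omega)$. Hence $\bu=0$ and $\|\bu_h\|_0\to0$, which contradicts (\ref{garding}).

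Now let $\bu_*\ne0$ be in the kernel of $T_{z_*}$. There is $p_*\in L^2_0(\Omega)$ with $T_{z_*}(\bu_*,\bv)=\int p_*\nabla\cdot\bv$ for all $\bv\in H^1_0(\Omega)^d$, see \cite[Chap.~I]{GR}. Choose $\bu_h\in\bV_{0,h}$ and $q_h\in Q_h$ converging to $\bu_*$ and $p_*$. Uniformly for $\bv_h\in\bV_{0,h}$,
\[
 T_{z_*}(\bu_h,\bv_h)=T_{z_*}(\bu_h-\bu_*,\bv_h)+\int(p_*-q_h)\nabla\cdot\bv_h=o(1)\,\|\bv_h\|_1 .
\]
By (P), the set $\Sigma_h$ meets $\Delta$ for all small $h$.
\end{proof}

\subsection{Domains with an eigenvalue close to $i$}

An eigenvalue near $i$ calls for a flow whose vertical component is dominated by the mass term of $n$ and whose horizontal component is dominated by the gradient term. We enforce this by letting the fluid circulate through wide vertical and narrow horizontal channels. For $W,\delta,L,s>0$ consider the frame
\[
 \Omega_s=\big((-W,s+W)\times(-\delta,sL+\delta)\big)\setminus\big([0,s]\times[0,sL]\big).
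\]
It consists of two vertical channels of width $W$ and length $sL$, two horizontal channels of width $\delta$ and length $s$, and four corner rectangles whose size does not depend on $s$. For fields given by stream functions, $\bu=(\psi_y,-\psi_x)$ and $\bv=(\chi_y,-\chi_x)$, the form $T_z$ becomes
\[
 G_z(\psi,\chi)=n(\psi_x,\chi_x)-z\,n(\psi_y,\chi_y).
\]
The problem is not self-adjoint, so an approximate eigenfunction alone does not yield an eigenvalue. We also have to control the flows without net flux around the hole. The following lemma, proved in the appendix, does this. Let
\[
 \mathcal O=\{z\ne0:\ \pi/4<\arg z<3\pi/2\}.
\]

\begin{lemma}\label{long}
Let $\tau=1$, $W>0$ and $0<\delta\le\pi$. There is a set $\mathcal N\subset\mathcal O$, depending only on $W$ and $\delta$ and without accumulation points in $\mathcal O$, with the following property. For every $L>0$ and every compact set $\Delta\subset\mathcal O\setminus\mathcal N$ there are $C$ and $s_0$ such that $G_z$ is invertible on $H^2_0(\Omega_s)$, with $\|G_z^{-1}\|\le C$, for all $z\in\Delta$ and $s\ge s_0$.
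\end{lemma}

\begin{theorem}\label{domain}
Let $d\in\{2,3\}$, $\tau>0$ and $\varepsilon>0$. There is a bounded Lipschitz polygon or polyhedron $\Omega\subset\RR^d$ such that $\Sigma(\Omega)$ contains a point $z$ with $|z-i|<\varepsilon$. For $d=2$ it can be chosen as a rectangle with one rectangular hole.
\end{theorem}

\begin{proof}
The set $\Sigma(\tau^{-1/2}\Omega)$ for the parameter $\tau$ equals $\Sigma(\Omega)$ for the parameter $1$. So let $\tau=1$. We begin with $d=2$.

For a channel of width $\ell$, define the profile $\phi_\ell\in H^1_0(0,\ell)$ and the constant $Z(\ell)$ by
\[
 -\phi_\ell''+i\phi_\ell=Z(\ell),\qquad\int_0^\ell\phi_\ell=1 .
\]
This is the classical oscillatory channel flow. With $\lambda=e^{i\pi/4}$,
\[
 \phi_\ell(x)=\frac{Z(\ell)}{i}\left(1-\frac{\cosh(\lambda(x-\ell/2))}{\cosh(\lambda\ell/2)}\right),\qquad
 Z(\ell)=\frac{i}{\ell-2\lambda^{-1}\tanh(\lambda\ell/2)} .
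\]
Thus $Z(\ell)\sim i/\ell$ as $\ell\to\infty$ and $Z(\ell)\sim12/\ell^3$ as $\ell\to0$. We can therefore fix a large $W$, a small $\delta$, and then $L$, such that
\[
 z_0=L\,Z(W)/Z(\delta)\in\mathcal O\setminus\mathcal N\qquad\text{and}\qquad|z_0-i|<\varepsilon/2 .
\]
Here we use that $\mathcal N$ is countable and independent of $L$. Let $\Delta\subset\mathcal O\setminus\mathcal N$ be a closed disc with center $z_0$ and radius less than $\varepsilon/2$.

Define $\Psi_1\in H^2_0(-W,s+W)$ by $\Psi_1(x)=\int_0^{x+W}\phi_W$ for $x\le0$, by $\Psi_1=1$ on $[0,s]$, and by $\Psi_1(s-x)=\Psi_1(x)$. Define $\Psi_2\in H^2_0(-\delta,sL+\delta)$ in the same way from $\phi_\delta$, and put $\Psi(x,y)=\Psi_1(x)\Psi_2(y)$. A field in $\bV_0(\Omega_s)$, extended by zero, has a stream function that vanishes outside the outer rectangle and is constant on the hole. So the stream functions of $\bV_0(\Omega_s)$ form the space $H^2_0(\Omega_s)\oplus\CC\Psi$.

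Let $\chi$ belong to this space and take the value $c$ on the hole. In the left vertical channel $\Psi_y=0$ and $\Psi_x=\phi_W(x+W)$. Integration by parts shows that a cross section of this channel contributes
\[
 \int_{-W}^0\big(\Psi_{xx}\chi_{xx}+i\Psi_x\chi_x\big)\,dx=Z(W)\int_{-W}^0\chi_x\,dx=c\,Z(W)
\]
to $G_z(\Psi,\chi)$. The same holds in the right channel. Likewise, a cross section of a horizontal channel contributes $-z\,c\,Z(\delta)$. On the corner rectangles the $H^2$ norm of $\Psi$ does not depend on $s$. Hence, uniformly in $z\in\Delta$ and $s$,
\begin{align*}
 |G_z(\Psi,\chi)|&\le C\|\chi\|_2\quad\text{for all }\chi\in H^2_0(\Omega_s),\\
 G_z(\Psi,\Psi)&=2s\,Z(\delta)\,(z_0-z)+O(1).
\end{align*}
For $s\ge s_0$, Lemma~\ref{long} provides $\psi^z\in H^2_0(\Omega_s)$ with $G_z(\Psi+\psi^z,\chi)=0$ for all $\chi\in H^2_0(\Omega_s)$. It depends holomorphically on $z$ near $\Delta$, and $\|\psi^z\|_2=O(1)$ on $\Delta$. By the symmetry of $G_z$,
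\[
 G_z(\Psi+\psi^z,\Psi)=2s\,Z(\delta)\,(z_0-z)+O(1).
\]
By Rouch\'e's theorem this function has a zero $z\in\Delta$ once $s$ is large. For this $z$, the field with stream function $\Psi+\psi^z$ is a nonzero element of the kernel of $T_z$. This settles $d=2$.

For $d=3$, fix such a frame $\Omega$ and revolve it about a distant vertical axis:
\[
 \Omega'=\{(\rho\cos\theta,\rho\sin\theta,y):\ (\rho-\rho_0,y)\in\Omega,\ \theta\in\RR\}.
\]
The form $T_z$ is invariant under the group $O(2)$ acting on the first two coordinates and components. An invariant field has only a radial component $u_\rho$ and a vertical component $u_3$, both independent of $\theta$. It is divergence free if and only if $\tilde\bu=(\rho/\rho_0)(u_\rho,u_3)$ lies in $\bV_0(\Omega)$. For invariant fields,
\[
 \frac{T_z(\bu,\bv)}{2\pi\rho_0}=\int_\Omega\Big[\nabla u_3\cdot\nabla v_3+iu_3v_3-z\big(\nabla u_\rho\cdot\nabla v_\rho+(i+\rho^{-2})u_\rho v_\rho\big)\Big]\frac{\rho}{\rho_0}.
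\]
As a form in $\tilde\bu$ and $\tilde\bv$, this differs from the planar form by $O(1/\rho_0)$ in norm. By (P) and (F), for large $\rho_0$ it has a nontrivial kernel at a point arbitrarily close to the planar eigenvalue. Averaging test fields over $O(2)$ shows that this point belongs to $\Sigma(\Omega')$.

Finally, let $\rho=m_k(\theta)$ describe the regular $k$-gon inscribed in the unit circle. The map $(\rho,\theta,y)\mapsto(\rho\,m_k(\theta),\theta,y)$ takes $\Omega'$ to a Lipschitz polyhedron $\Omega'_k$, and its Jacobian matrix tends to $I$ uniformly as $k\to\infty$. Consider the mixed form
\[
 T_z(\bu,\bv)+\int p\,\nabla\cdot\bv+\int q\,\nabla\cdot\bu\qquad\text{on }(H^1_0)^3\times(L^2/\CC).
\]
By Brezzi's theorem \cite{BBF} it is invertible exactly when $T_z$ is invertible on $\bV_0$. Pulled back by composition, the mixed form of $\Omega'_k$ converges in norm to that of $\Omega'$. One more application of (P) proves the assertion for $\Omega'_k$ with large $k$.
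\end{proof}

\section{Application to time-periodic Stokes control}\label{application}

From now on $\cM$ is given by (\ref{M}) and (\ref{AB}), and
\[
 \tau=\sqrt{\omega^2+1/\nu},\qquad\bN=\bK+i\tau\bM .
\]
In terms of the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$,
\[
 A=\sqrt\nu\,\big(\sigma_1\otimes\bK+(\omega\sigma_2+\nu^{-1/2}\sigma_3)\otimes\bM\big),\qquad B=-\sqrt\nu\,\sigma_1\otimes\bD .
\]
Conjugation by the unitary matrix $\exp(i\theta\sigma_1)$ fixes $\sigma_1$ and rotates the real span of $\sigma_2,\sigma_3$. For a suitable $\theta$ it turns the coefficient of $\bM$ into $\tau\sigma_2$. We apply this change of variables to each pair $(u_j,w_j)$ and to $(p,r)$. It preserves $B$, the class of componentwise preconditioners, and every matrix of the form $\diag(\bP,\bP,S,S)$. So we may assume that
\begin{equation}\label{AN}
 A=\sqrt\nu\begin{bmatrix}0&\bN^*\\ \bN&0\end{bmatrix},\qquad\ker B=\ker\bD\times\ker\bD .
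\end{equation}

\subsection{Upper bounds}

We recall the general estimates of \cite[Sect.~2]{KSZ}. For $\cP=\diag(P,R)$, let $\|a\|$ and $\|b\|$ be the norms of $A$ and $B$, let $\alpha$ be the inf-sup constant of $A$ on $\ker B$, and let $\beta$ be the inf-sup constant of $B$, all with respect to $P$ and $R$. Then every eigenvalue $\mu$ of $\cP^{-1}\cM$ satisfies
\begin{equation}\label{KSZbound}
 \mu_*\le|\mu|\le\tfrac12\Big(\|a\|+\sqrt{\|a\|^2+4\|b\|^2}\Big),
\end{equation}
where $\mu_*$ is the smallest positive root of $t^3-(\|a\|^2+\beta^2)t+\alpha\beta^2$.

The first part of the next theorem only combines (\ref{KSZbound}) with two known ingredients. The weight $\sqrt{1+\nu\omega^2}$ also results from the transformation described in \cite[Sect.~3.2]{HP}, and the factor $1/2$ is the one used in \cite{PKV}.

\begin{theorem}\label{upper}
Let $\cM$ be given by (\ref{M}) and (\ref{AB}), and put $\bar\mu=(\sqrt6+\sqrt2)/2$.
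\begin{enumerate}
\item For
\[
 \cP=\diag\big(\bP,\bP,\tfrac\nu2S,\tfrac\nu2S\big),\qquad\bP=\sqrt{1+\nu\omega^2}\,\bM+\sqrt\nu\,\bK,\qquad S=\bD\bP^{-1}\bD^T,
\]
the eigenvalues of $\cP^{-1}\cM$ satisfy $1/\bar\mu\le|\mu|\le2$. Hence $\kappa(\cP^{-1}\cM)\le\sqrt2+\sqrt6$.
\item There is a componentwise preconditioner for which $1/\bar\mu\le|\mu|\le\bar\mu$. Hence $\kopt\le2+\sqrt3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first part $\bP=\sqrt\nu(\bK+\tau\bM)$. Therefore
\[
 \sqrt\nu\,|\langle\bN u,v\rangle|\le\|u\|_\bP\|v\|_\bP,\qquad\sqrt\nu\,|\langle\bN u,u\rangle|\ge\|u\|_\bP^2/\sqrt2 .
\]
By (\ref{AN}) this gives $\|a\|\le1$ and $\alpha\ge1/\sqrt2$. Since $BP^{-1}B^*=2R$, we have $\beta=\|b\|=\sqrt2$. For $t\ge0$ the cubic in (\ref{KSZbound}) is at least
\[
 t^3-3t+\sqrt2=(t-1/\bar\mu)(t-\sqrt2)(t+\bar\mu),
\]
and the first part follows.

For the second part define $\bP$ by
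\[
 \bP v=\sqrt\nu\,|\lambda+i\tau|\,\bM v\qquad\text{whenever}\qquad\bK v=\lambda\bM v,
\]
and let $P=\diag(\bP,\bP)$. The matrix $\bP$ is positive definite and does not couple different components. In the $\bP$ inner product, $\sqrt\nu\,\bP^{-1}\bN$ is unitary with eigenvalues in the first quadrant. Its numerical range thus lies in the half plane $\Re(e^{-i\pi/4}\zeta)\ge1/\sqrt2$, and the singular values of each of its compressions lie in $[1/\sqrt2,1]$. By (\ref{AN}), $\hat A=P^{-1}A$ is a self-adjoint involution in the $P$ inner product. Its compression to the $P$-orthogonal complement of $\ker B$ has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $c_j$ satisfying $1/\sqrt2\le|c_j|\le1$. Put
\[
 \beta_j^2=\frac{\bar\mu(\bar\mu^2-1)}{\bar\mu+|c_j|},\qquad R=\sum_j\beta_j^{-2}(Be_j)(Be_j)^*,\qquad\cP=\diag(P,R).
\]
The vectors $Be_j$ form a basis, so $R$ is positive definite. The vectors $q_j=\beta_j^{-1}R^{-1}Be_j$ are $R$-orthonormal, and $P^{-1}B^*q_j=\beta_je_j$.

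Let $s_j=(1-c_j^2)^{1/2}$. If $s_j\ne0$, write $\hat Ae_j=c_je_j+s_jf_j$ with $f_j\in\ker B$. Since $\hat A$ is a self-adjoint involution, the $f_j$ are orthonormal and $\hat Af_j=s_je_j-c_jf_j$. On the span of $f_j,e_j,q_j$, the matrix $\cP^{-1}\cM$ therefore acts as
\[
 \begin{bmatrix}-c_j&s_j&0\\s_j&c_j&\beta_j\\0&\beta_j&0\end{bmatrix},
 \qquad\text{with characteristic polynomial}\quad t^3-(1+\beta_j^2)t-\beta_j^2c_j .
\]
If $s_j=0$, the first row and column are absent, and the two remaining eigenvalues are still roots of this polynomial. On the orthogonal complement of all these spans the eigenvalues are $\pm1$.

Changing the sign of $c_j$ changes the signs of the roots, so let $c_j>0$. By the choice of $\beta_j$, one root is $\bar\mu$. The other two are real, with sum $-\bar\mu$ and product $(\bar\mu^2-1)c_j/(\bar\mu+c_j)$. For $c_j=1/\sqrt2$ the product is $\sqrt3-1$, and the two roots are $-\sqrt2$ and $-1/\bar\mu$. The product increases with $c_j$, so they always lie in $[-\sqrt2,-1/\bar\mu]$. Since $\bar\mu^2=2+\sqrt3$, the proof is complete.
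\end{proof}

\subsection{The lower bound}

Now let the matrices in (\ref{AB}) come from finite element spaces $V_h^d$ and $Q_h$. Collect the unknowns $(u_j,w_j)$ with $j<d$ in a first block and $(u_d,w_d)$ in a second. Then $\cM$ has the form (\ref{M3}). By (\ref{AN}), problem (\ref{pencil}) splits into the eigenvalue problem for $T_z$ on $\bV_{0,h}$ and the same problem with $-\tau$ in place of $\tau$. Hence $\Sigma$ consists of the points of $\Sigma_h$ and their complex conjugates. Every componentwise preconditioner is admissible in Theorem~\ref{formula}, and for $d=2$ the two classes coincide. Therefore
\begin{equation}\label{exact}
 \kopt\ge\max_{z\in\Sigma_h}g(z),\qquad\text{with equality if }d=2 .
\end{equation}

\begin{theorem}\label{lower}
Let $d\in\{2,3\}$, $\nu>0$, $\omega\in\RR$ and $\varepsilon>0$. There is a bounded Lipschitz polygon or polyhedron $\Omega\subset\RR^d$ with the following property. For every stable conforming discretization on $\Omega$ there is $h_0>0$ such that
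\[
 \kappa(\cP^{-1}\cM)\ge2+\sqrt3-\varepsilon
\]
for all $h<h_0$ and all componentwise preconditioners $\cP$.
\end{theorem}

\begin{proof}
The function $g$ exceeds $2+\sqrt3-\varepsilon$ on an open disc centered at $i$. By Theorem~\ref{domain} there is a domain for which $\Sigma(\Omega)$ meets this disc. By Lemma~\ref{discrete}, so does $\Sigma_h$ for all small $h$. Now apply (\ref{exact}).
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{main}). The shape of the domain depends only on $d$ and $\varepsilon$. The parameters $\nu$ and $\omega$ enter through the dilation factor $\tau^{-1/2}$.

\subsection{Comparison with the example on the unit square}

In the experiments of \cite{KSZ}, the smallest positive eigenvalue obtained with (\ref{PKSZ}) never falls below $0.565$. This does not carry over to all domains. The spectrum is symmetric and bounded in modulus by $(1+\sqrt5)/2$, see \cite{KSZ}. For small $\varepsilon$, Theorem~\ref{lower} therefore forces a positive eigenvalue below $0.44$.

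The square itself also admits a lower bound. Consider the Taylor-Hood pair on a mesh of $(0,1)^2$ that is symmetric about the diagonal $x=y$, as the meshes in \cite{KSZ} are, with $\bD$ of full rank. We claim that
\[
 \kopt\ge2\qquad\text{for all }\nu,\ \omega\text{ and all such meshes.}
\]
Let the reflection act by $\bu(x,y)\mapsto(u_2(y,x),u_1(y,x))$ and $q(x,y)\mapsto q(y,x)$. Its trace on $V_h^2$ is zero, since it exchanges the components. Its trace on $Q_h$ is the number of vertices on the diagonal minus one, which is positive. The discrete divergence is surjective and commutes with the reflection, so the trace on $\bV_{0,h}$ is negative. Hence the odd subspace of $\bV_{0,h}$ has more than half the total dimension. The form $T_1$ changes sign under the reflection, so it vanishes identically on that subspace and must be singular on $\bV_{0,h}$. Thus $1\in\Sigma_h$, and the claim follows from (\ref{exact}).

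Table~\ref{tab} lists the domain-independent bounds. It also shows the number $k=2l$ of MINRES steps after which the estimate $2q^l/(1+q^{2l})$ for the relative residual, with $q=(\kappa-1)/(\kappa+1)$, drops below $10^{-8}$. This is the criterion used in \cite{KSZ}.

\begin{table}[h]
\caption{Bounds valid for all domains and meshes}\label{tab}
\medskip
\centering
\begin{tabular}{lcc}
\hline\noalign{\smallskip}
preconditioner & bound for $\kappa$ & $k$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
(\ref{PKSZ}), as analyzed in \cite{KSZ} & 5.35 & 102\\
Theorem~\ref{upper}, part 1 & $\sqrt2+\sqrt6\approx3.864$ & 74\\
best componentwise preconditioner & $2+\sqrt3\approx3.732$ & 70\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Once two scalars in (\ref{PKSZ}) are adjusted, no choice of componentwise blocks, however expensive, can improve the domain-independent condition number bound by more than $3.6\%$. A larger gain with positive definite preconditioners requires coupling the velocity components with each other or with the pressure.

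The result has two limitations. It concerns the condition number and the iteration bounds derived from it, not actual iteration counts, which can be smaller when eigenvalues cluster. Moreover, the domains in Theorem~\ref{lower} are not simply connected. We do not know the supremum of $\kopt$ over convex domains. For convex polygons and Taylor-Hood elements, the results above place it in $[2,2+\sqrt3]$, and (\ref{exact}) reduces its determination to locating $\Sigma_h$.

\section*{Appendix}

Here we prove Lemma~\ref{long}. All functions are extended by zero to $\RR^2$. For an open set $\Theta$ let
\[
 \|G_z\psi\|_\Theta=\sup\{|G_z(\psi,\chi)|:\ \chi\in H^2_0(\Theta),\ \|\chi\|_2=1\}.
\]
On the strips and on the corner domain used below, Poincar\'e's inequality shows that $\|\nabla\psi_x\|_0^2+\|\nabla\psi_y\|_0^2$ is equivalent to $\|\psi\|_2^2$ on $H^2_0$. A point $z\in\mathcal O$ lies outside the closed sector $-\pi/2\le\arg\le\pi/4$. So there is $c=c(z)>0$ with
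\begin{equation}\label{sector}
 |t_2-zt_1|\ge c\,(|t_1|+|t_2|)\qquad\text{if}\quad-\pi/2\le\arg(t_2/t_1)\le\pi/4\quad\text{or}\quad t_1t_2=0 .
\end{equation}

\emph{Strips.} We first show that
\begin{equation}\label{strip}
 \|\psi\|_2\le C\,\|G_z\psi\|_\Theta\qquad\text{for }\psi\in H^2_0(\Theta),\ z\in\mathcal O,
\end{equation}
with $C=C(z)$, if $\Theta$ is $\RR\times(-\delta,0)$ or $(-W,0)\times\RR$.

On the horizontal strip $\|u\|_0\le\|\nabla u\|_0$ for $u\in H^1_0$, because $\delta\le\pi$. So $t_1=n(\psi_y,\bar\psi_y)$ and $t_2=n(\psi_x,\bar\psi_x)$ have arguments in $[0,\pi/4]$. Then (\ref{strip}) follows from (\ref{sector}) by testing with $\bar\psi$.

On the vertical strip let $\hat\psi(\cdot,k)$ be the unitary Fourier transform of $\psi$ in $y$. For almost every $k$ we have $\varphi=\hat\psi(\cdot,k)\in H^2_0(-W,0)$. Moreover $G_z(\psi,\bar\psi)=\int(t_2-zt_1)\,dk$ with
\[
 t_1=k^2\big(\|\varphi'\|_0^2+(k^2+i)\|\varphi\|_0^2\big),\qquad t_2=\|\varphi''\|_0^2+(k^2+i)\|\varphi'\|_0^2 .
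\]
For $k\ne0$ and $\varphi\ne0$ both numbers lie in the open first quadrant. The inequality $\|\varphi'\|_0^2\le\|\varphi\|_0\|\varphi''\|_0$ gives
\[
 \cot\arg t_2=k^2+\frac{\|\varphi''\|_0^2}{\|\varphi'\|_0^2}\ \ge\ k^2+\frac{\|\varphi'\|_0^2}{\|\varphi\|_0^2}=\cot\arg t_1 .
\]
Hence $-\pi/2\le\arg(t_2/t_1)\le0$, and (\ref{sector}) applies however wide the strip is. Let $\vartheta(k)$ be the argument of $t_2-zt_1$, taken as $0$ where this number vanishes. Define $\chi$ by $\hat\chi(\cdot,k)=e^{i\vartheta(k)}\hat\psi(\cdot,k)$. Then $\chi\in H^2_0(\Theta)$, $\|\chi\|_2=\|\psi\|_2$, and
\[
 G_z(\psi,\bar\chi)=\int|t_2-zt_1|\,dk\ge c\int\Re(t_1+t_2)\,dk=c\,\big(\|\nabla\psi_x\|_0^2+\|\nabla\psi_y\|_0^2\big).
\]
This proves (\ref{strip}).

\emph{Localization.} Let $\eta$ be a smooth function with $|\eta|\le1$ whose first and second derivatives are bounded by $\epsilon\le1$. By the product rule,
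\[
 |G_z(\eta\psi,\chi)-G_z(\psi,\eta\chi)|\le C\epsilon\,\|\psi\|_2\|\chi\|_2 .
\]
If two open sets $\Theta$ and $\Theta'$ coincide near the support of $\eta$, it follows that
\begin{equation}\label{local}
 \|G_z(\eta\psi)\|_{\Theta'}\le C\,\|G_z\psi\|_\Theta+C\epsilon\,\|\psi\|_2\qquad\text{for }\psi\in H^2_0(\Theta).
\end{equation}
The constant depends only on a bound for $|z|$. We fix a smooth function $\sigma\colon\RR\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

\emph{One corner.} Let $\Lambda=\big((-W,\infty)\times(-\delta,\infty)\big)\setminus[0,\infty)^2$, and let $z\in\mathcal O$ and $\psi\in H^2_0(\Lambda)$. For $t\ge1$ put $\eta_1=\sigma(x/t)$, $\eta_2=\sigma(y/t)$ and $\eta_0=1-\eta_1-\eta_2$. Near the supports of $\eta_1$ and $\eta_2$, the set $\Lambda$ coincides with the horizontal and the vertical strip, respectively. So (\ref{strip}) applies to $\eta_1\psi$ and $\eta_2\psi$. The argument that led to (\ref{garding}) gives
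\[
 \|\eta_0\psi\|_2\le C\big(\|G_z(\eta_0\psi)\|_\Lambda+\|\eta_0\psi\|_1\big).
\]
Adding the three estimates and using (\ref{local}), we find, with $C$ independent of $t$,
\[
 \|\psi\|_2\le C\big(\|G_z\psi\|_\Lambda+\|\eta_0\psi\|_1+t^{-1}\|\psi\|_2\big).
\]
For large $t$ the last term can be absorbed. On $\Lambda$ the function $\eta_0$ vanishes outside a bounded set, so $\psi\mapsto\eta_0\psi$ is compact from $H^2_0(\Lambda)$ to $H^1$. The set $\mathcal O$ is connected and contains $-1$, and $G_{-1}$ is coercive. By (F), $G_z$ is invertible on $H^2_0(\Lambda)$ for all $z\in\mathcal O$ outside a set $\mathcal N$ without accumulation points in $\mathcal O$. This set depends only on $W$ and $\delta$. On a compact set $\Delta\subset\mathcal O\setminus\mathcal N$ the inverses are uniformly bounded.

\emph{The frame.} The four products of one of $\sigma(x/s)$, $1-\sigma(x/s)$ with one of $\sigma(y/(sL))$, $1-\sigma(y/(sL))$ form a partition of unity with derivatives of size $O(1/s)$. Near the support of each product, $\Omega_s$ coincides with a copy of $\Lambda$ obtained by a translation and reflections in the coordinate axes. These maps leave $G_z$ invariant. The bound on $\Lambda$ and (\ref{local}) therefore give
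\[
 \|\psi\|_2\le C\,\|G_z\psi\|_{\Omega_s}+Cs^{-1}\|\psi\|_2\qquad\text{for }\psi\in H^2_0(\Omega_s),\ z\in\Delta,
\]
with $C$ independent of $z$ and of all large $s$. Absorbing the last term shows that $G_z$ is uniformly bounded below on $H^2_0(\Omega_s)$. Since $G_z$ is symmetric, it is invertible, and Lemma~\ref{long} follows.

\end{document}
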